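# Robust Gaussian Graphical Modeling under Arbitrary Corruption: the Information-Trimmed Graphical Lasso

Claude

*Autonomous unpublished manuscript*

## Abstract

The Trimmed Graphical Lasso of Yang and Lozano estimates a $p\times p$ concentration matrix with $k$ nonzero off-diagonal entries from $n$ partly corrupted samples. Its guarantee needs bounded outliers, a corrupted fraction $\varepsilon\lesssim1/p$, and $n\gtrsim p^2\log p$. We show that trimming by likelihood fails against arbitrary outliers, and we replace it by a rule based on the Fisher information. For a small constant fraction of adversarial outliers and any $n\ge\log^5p$, every fixed point of the resulting procedure has Frobenius error of order at most
$$\sqrt{\frac{(k+p)\log p}{n}}+\varepsilon\log\frac1\varepsilon+\Big(\frac{\varepsilon^2\bar k^2\log p}{n}\Big)^{1/4},\qquad \bar k=\min\Big\{k,\ p+p^2\sqrt{\tfrac{\log p}{n}}\Big\}.$$
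This accuracy is reached in polynomial time from any starting point. It improves on entrywise robust estimators and on dense filtering by polynomial factors. A lower bound against low-degree polynomials matches the last term up to logarithms whenever $k\lesssim p$ or $n\gtrsim p^2$.

## 1 Introduction

A Gaussian graphical model (GGM) records conditional independence through the zeros of its concentration matrix $\Theta^*$. The usual estimator of a sparse $\Theta^*$ is the graphical Lasso [3]. On clean data its Frobenius error is of order $\sqrt{(k+p)\log p/n}$ [4], but a single corrupted sample can ruin this accuracy.

Yang and Lozano [1] proposed to discard the samples of lowest likelihood, and bounded the error of any local optimum of the resulting program (see also [2]). Their theorem assumes an incoherence condition, which they verify for outliers of bounded spectral norm. It also needs a regularization parameter $\lambda\lesssim1/\|\Theta^*\|_1$. For a well-conditioned model and their choice of $\lambda$, this forces $n\gtrsim p^2\log p$ and $\varepsilon\lesssim1/p$.

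Later polynomial-time methods allow arbitrary outliers. Wang and Gu [5] and Loh and Tan [6] estimate each covariance entry robustly, which also handles cellwise corruption, and Liu, Li and Caramanis [7] trim gradients coordinatewise. Each entry then carries a bias of order $\varepsilon$, and these biases add up to $\varepsilon\sqrt{k+p}$ in Frobenius norm. The filter of Diakonikolas et al. [8] has error $\tilde O(\varepsilon+p/\sqrt n)$, but it ignores sparsity and needs $n\gtrsim p^2$. Balakrishnan et al. [9] treat a *covariance* that differs from the identity in $s$ entries, using $n\gtrsim s^2\log p/\varepsilon^2$ samples. The covariance of a sparse GGM is typically dense. Depth estimators [10] have optimal dependence on $\varepsilon$ but no known efficient algorithm. Recently, Peng and Shen [11] bounded the contamination bias of a convex latent-variable estimator, and left optimal robustness to adversarial outliers open in their framework.

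In this paper we keep the alternating structure of [1] and change how the weights are chosen. Our contributions are the following.

- We bound the error of every fixed point with no assumption on the values of the outliers, and show that the iteration reaches this accuracy geometrically fast (Theorem 1). For bounded average degree, the relative error vanishes with a constant fraction of outliers and polylogarithmically many samples. We know of no earlier polynomial-time estimator with this guarantee.
- We sharpen the guarantee for the original estimator, and prove that it cannot satisfy Theorem 1 (Proposition 1).
- We prove a matching low-degree lower bound (Theorem 2). It indicates that, for $k\asymp p$, the limit of about $\sqrt n$ harmless outliers in [1, 5] is computational rather than statistical.

The table compares the bounds for arbitrary outliers when $k\asymp p$, omitting logarithms.

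| Method | Frobenius error | At $n=p^2$, $\varepsilon=p^{-1/2}$ |
|---|---|---|
| Entrywise estimators [5, 6] | $\sqrt{p/n}+\varepsilon\sqrt p$ | $1$ |
| Dense filtering [8] | $p/\sqrt n+\varepsilon$ | $1$ |
| **Theorem 1, matched by Theorem 2** | $\sqrt{p/n}+\varepsilon+(\varepsilon^2p^2/n)^{1/4}$ | $p^{-1/4}$ |
| Unlimited computation (Proposition 2) | $\sqrt{p/n}+\varepsilon$ | $p^{-1/2}$ |

## 2 Problem Setup and Corrupted Gaussian Graphical Models

**Notation.** We write $\langle U,V\rangle=\operatorname{tr}(UV^\top)$. The norms $\|U\|_1$, $\|U\|_\infty$ and $\|U\|_{1,\mathrm{off}}$ are elementwise, the last omitting the diagonal. The Frobenius and spectral norms are $\|U\|_F$ and $\|U\|_{\mathrm{op}}$. For $U\in\mathbb R^{p\times p}$, put $U^{\otimes2}=\operatorname{vec}(U)\operatorname{vec}(U)^\top$. For a $p^2\times p^2$ matrix $A$, let $A_{\mathrm d}$ and $A_{\mathrm o}$ be the principal submatrices indexed by the diagonal and by the off-diagonal positions. Positive constants $c,C$ depend only on the number $\kappa$ below and may change between lines.

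**Setup.** We make two assumptions.

**(C-1)** For a known $\kappa\ge2$, the matrix $\Theta^*$ lies in $\Omega_\kappa=\{\Theta:\kappa^{-1}I\preceq\Theta\preceq\kappa I\}$. It has at most $k$ nonzero off-diagonal entries.

**(C-2)** The vectors $Y_1,\dots,Y_n$ are i.i.d. $N(0,\Sigma^*)$, where $\Sigma^*=(\Theta^*)^{-1}$. An adversary sees them, chooses a set $B$ of at most $m$ indices, and replaces those samples arbitrarily. We observe the result $X_1,\dots,X_n$ and know the bound $m\ge1$.

Let $G$ be the complement of $B$, and set
$$h=n-m,\qquad \varepsilon=m/n,\qquad L=\log(1/\varepsilon),\qquad \delta=\sqrt{\log p/n}.$$
Throughout, $p\ge3$, $n\ge\log^5p$ and $\varepsilon\le1/8$. For weights $w$ in $\mathcal W=\{w\in[0,1]^n:\sum_iw_i=h\}$, define
$$S_w=\frac1h\sum_iw_iX_iX_i^\top,\qquad \mathcal L(\Theta,w)=\langle\Theta,S_w\rangle-\log\det\Theta+\lambda\|\Theta\|_{1,\mathrm{off}}.$$
The Trimmed Graphical Lasso [1] is the program
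$$\text{minimize }\ \mathcal L(\Theta,w)\quad\text{over }\ w\in\mathcal W,\ \ \Theta\succ0,\ \ \|\Theta\|_1\le R.\tag{1}$$

### 2.1 Information-Trimmed Graphical Lasso

Up to scaling, the score of a sample $X$ at $\Theta$ is $XX^\top-\Sigma$, where $\Sigma=\Theta^{-1}$. Its covariance under $N(0,\Sigma)$ is the Fisher information
$$F(\Theta)_{ab,cd}=\Sigma_{ac}\Sigma_{bd}+\Sigma_{ad}\Sigma_{bc}.$$
A small group of outliers that shifts the mean score must also inflate its second moment. We therefore consider the excess
$$A(w,\Theta)=\frac1h\sum_iw_i\big(X_iX_i^\top-\Theta^{-1}\big)^{\otimes2}-F(\Theta).$$
Given $\Theta$ and a tolerance $\eta$, the weights solve the semidefinite program
$$\begin{aligned}&\text{minimize }\ \gamma\quad\text{over }\ w\in\mathcal W,\ \ \gamma\ge0,\ \ U=U^\top\\ &\text{subject to }\ A(w,\Theta)_{\mathrm d}\preceq\gamma I,\quad A(w,\Theta)_{\mathrm o}\preceq\gamma I+U,\quad\|U\|_\infty\le\eta.\end{aligned}\tag{2}$$
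Given $w$, the concentration matrix solves
$$\text{minimize }\ \mathcal L(\Theta,w)\quad\text{over }\ \Theta\in\Omega_\kappa.\tag{3}$$
A *fixed point* is a pair $(\widetilde\Theta,\widetilde w)$ in which each member solves its program given the other. Fixed points play the role of the local optima of (1). They exist by Kakutani's theorem, although the algorithm does not need to find one exactly.

Several ingredients come from earlier work. Reweighting to match Gaussian fourth moments is due to [8]. The slack $U$ is dual to the sparse PCA relaxation of [12], which [9] brought to robust estimation. Dalalyan and Minasyan [13] analyzed alternating reweighting by a contraction argument for the Gaussian mean. The difficulty here is that the mean and covariance of $XX^\top$ are both dense and unknown. We compute both from the current sparse-precision estimate, so that a single error controls them.

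**Optimization.**

> **Algorithm 1.** Choose any $\Theta^{(0)}\in\Omega_\kappa$. For $t=1,2,\dots$:
> 1. Let $w^{(t)}$ solve (2) at $\Theta^{(t-1)}$.
> 2. Let $\Theta^{(t)}$ solve (3) at $w^{(t)}$.

Both steps are convex programs of polynomial size, and $\lceil\log_2(\kappa/\delta)\rceil$ rounds will suffice. Feasible approximate solutions are enough: an additive error $\varepsilon$ in (2) and a Frobenius error $\delta$ in (3) change only the constant in (5) below. Step 1 is far more expensive than the sorting step in [1]. Our claims are theoretical, and we report no experiments.

## 3 Statistical Guarantees of the Information-Trimmed Graphical Lasso

The weights affect the estimate through the following analogue of the incoherence condition in [1].

**(C-3)** For all symmetric $\Delta$, $\ |\langle S_w-\Sigma^*,\Delta\rangle|\le\tau\|\Delta\|_F+\frac\lambda2\|\Delta\|_{1,\mathrm{off}}$.

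A standard argument, in the style of [4], turns it into an error bound.

**Lemma 1.** *Assume (C-1) and (C-3), and put $\rho=\tau+2\lambda\sqrt k$. Let $\widetilde\Theta$ minimize $\mathcal L(\cdot,w)$ over a convex set $\mathcal C\ni\Theta^*$ of positive definite matrices. If $\mathcal C=\Omega_\kappa$, or if $\rho\le1/(2\kappa)$, then*
$$\|\widetilde\Theta-\Theta^*\|_F\le2\kappa^2\rho,\qquad\|\widetilde\Theta-\Theta^*\|_{1,\mathrm{off}}\le4\kappa^2\rho^2/\lambda.$$

Our main theorem does not assume (C-3), because program (2) enforces it.

**Theorem 1.** *There are constants $c_0,C_1,C_2,C_3$, depending only on $\kappa$, for which the following holds. Assume (C-1), (C-2) and $\varepsilon\le c_0$. Set*
$$\eta=\begin{cases}C_1\delta&\text{if }k\le p+p^2\delta,\\ C_1\delta^2&\text{otherwise,}\end{cases}\qquad\lambda=C_2\big(\delta+\sqrt{\varepsilon\eta}\big),$$
*and let*
$$r=\delta\sqrt{k+p}+\varepsilon L+\sqrt{\varepsilon\delta\bar k},\qquad\bar k=\min\{k,\ p+p^2\delta\}.\tag{4}$$
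*With probability at least $1-p^{-5}$, simultaneously for all corruptions, starting points and choices of minimizers,*
$$\|\Theta^{(t)}-\Theta^*\|_F\le C_3r+2^{-t}\kappa\sqrt p\qquad\text{for all }t.\tag{5}$$
*On the same event, **every** fixed point satisfies*
$$\|\widetilde\Theta-\Theta^*\|_F\le C_3r,\qquad\|\widetilde\Theta-\Theta^*\|_{1,\mathrm{off}}\le C_3r^2/\lambda.$$

All proofs are in the Appendix. The sparsity $k$ enters the tuning only through the choice between the two values of $\eta$. No degree bound or irrepresentability condition is needed.

The last term of (4) satisfies both
$$\sqrt{\varepsilon\delta\bar k}\le\sqrt k\,(\varepsilon+\delta)\qquad\text{and}\qquad\sqrt{\varepsilon\delta\bar k}\le\varepsilon+2p\delta.$$
So, up to logarithms, $r$ never exceeds the entrywise rate or the dense rate. For $k\asymp p$ it is of smaller order than both throughout the range $n^{-1/2}\ll\varepsilon\ll p/\sqrt n$, again ignoring logarithms.

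Two consequences follow by substitution in (4). The first also uses $\|\Theta^*\|_F\ge\sqrt p/\kappa$.

**Corollary 1.** *In the setting of Theorem 1, if $k\lesssim p$, then every fixed point satisfies*
$$\frac{\|\widetilde\Theta-\Theta^*\|_F}{\|\Theta^*\|_F}\lesssim\sqrt{\frac{\log p}n}+\Big(\frac{\varepsilon^2\log p}{n}\Big)^{1/4}+\frac{\varepsilon L}{\sqrt p}.$$
*This tends to zero as $p\to\infty$, even for constant $\varepsilon$ and $n\asymp\log^5p$.*

**Corollary 2.** *In the setting of Theorem 1, the outlier-free rate $\sqrt{(k+p)\log p/n}$ is retained whenever*
$$m\lesssim\sqrt{n\log p}\ \min\Big\{\frac{k+p}{\bar k},\ \frac{\sqrt{k+p}}{L}\Big\}.$$

For $k\le\sqrt p$ this allows about $\sqrt{np}$ arbitrary outliers. For average degree $d\ge1$ and $n\gtrsim p^2$ it allows about $d\sqrt n$.

**When Samples Are Trimmed by Likelihood.** The same tools show what the original estimator can and cannot do. Let $X^B$ be the matrix whose rows are the outliers.

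**Proposition 1.** *Assume (C-1) and (C-2).*

*(a) With probability at least $1-p^{-5}$, the following holds. Suppose $\|\Theta^*\|_1\le R\le\infty$, $\ \lambda\ge C(\delta+\|X^B\|_{\mathrm{op}}^2/h)$, and*
$$r_0:=\lambda\sqrt{k+p}+\varepsilon(\sqrt p+L)\le c.$$
*Then all local optima of (1) satisfy $\|\widetilde\Theta-\Theta^*\|_F\le Cr_0$.*

*(b) Let $\Theta^*=I$, and replace the first $m$ samples by $(\sqrt p/2,0,\dots,0)$. With probability at least $1-p^{-5}-e^{-n/6}$, for all $\lambda$ and $R$, every local optimum of (1) satisfies*
$$\|\widetilde\Theta-I\|_F\ge\min\Big\{\frac14,\ \frac{3\varepsilon p}{16}-C(\varepsilon L+\delta)\Big\}.$$

Corollary 2 of [1] considers $m\lesssim\sqrt n$ and, for a bounded constant in its outlier condition, $\|X^B\|_{\mathrm{op}}^2\lesssim\sqrt{h\log p}$. In that setting, part (a) lowers the required sample size from at least $p^2\log p$ to $(k+p)\log p$. It also replaces the error term $\sqrt{\varepsilon\log p}$ by $\varepsilon L$. Part (b) shows that about $n/p$ outliers of ordinary length already cause constant error, even at the global optimum. Theorem 1 therefore cannot hold for (1).

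**When the Outliers Are Gaussian.** The last term of (4) disappears if computation is unlimited, as the minimax theory of [10] suggests.

**Proposition 2.** *Under (C-1) and (C-2), some estimator has Frobenius error at most $C(\delta\sqrt{k+p}+\varepsilon L)$ with probability at least $1-p^{-5}$.*

For low-degree polynomials that term is unavoidable, even when the graph is a matching and the outliers are independent draws from a second GGM.

**Theorem 2.** *Let $k\ge2$, $\varepsilon\ge n^{-1/2}$, $D\ge\log p$ and $0<\alpha\le1$. There is a prior on pairs $\Theta,\Theta_B\in\Omega_2$, whose common graph is a matching with at most $k/2$ edges, with the following two properties.*

*(i) For a universal $c>0$, every $\Theta$ in its support satisfies*
$$\|\Theta-I\|_F\ge c\sqrt{\frac\alpha D}\,\Big(\frac{\varepsilon^2\min\{k,p\}^2}{n}\Big)^{1/4}.$$

*(ii) Under $\mathbb P_0$, draw $n$ samples from $N(0,I)$. Under $\mathbb P_1$, draw a pair from the prior and then $n$ samples from $(1-\frac\varepsilon2)N(0,\Theta^{-1})+\frac\varepsilon2N(0,\Theta_B^{-1})$. Every polynomial $f$ of degree at most $D$ in the data satisfies*
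$$|\mathbb E_1f-\mathbb E_0f|\le\alpha\sqrt{\operatorname{Var}_0f}.$$

Under $\mathbb P_1$ there are at most $\varepsilon n$ outliers, except with probability $e^{-\varepsilon n/6}$. An estimator whose error is below half the separation in (i) would therefore distinguish $\mathbb P_0$ from $\mathbb P_1$. Failure of all polynomials of polylogarithmic degree is standard evidence that no polynomial-time test can do this [14]. It is not a proof for all algorithms, and exceptions are known in other problems [15].

Hiding a signal by moment matching goes back to [16]. For sparse *means*, Brennan and Bresler [17] derived a threshold of the form $(\varepsilon^2k^2/n)^{1/4}$ from a variant of the planted clique conjecture.

Suppose that $k\lesssim p$ or $n\gtrsim p^2$, up to logarithms. Then $\bar k$ and $\min\{k,p\}$ agree up to logarithms. The terms $\sqrt{(k+p)/n}$ and $\varepsilon$ are necessary for every estimator, by Assouad's lemma and the two-point bound of [10]. If $\varepsilon<n^{-1/2}$, the last term of (4) is dominated by the first. Otherwise Theorem 2 applies. Thus the whole of (4) is matched up to logarithms, with the last term matched in the low-degree sense. When both $k\gg p$ and $n\ll p^2$, a factor of at most $\min\{k/p,\,p/\sqrt n\}^{1/2}$, up to logarithms, remains open.

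# Appendix

## A Useful Lemmas

**Proof of Lemma 1.** Let $\Delta=\widetilde\Theta-\Theta^*$ and $x=\|\Delta\|_F$. Let $a$ and $b$ be the off-diagonal $\ell_1$ norms of $\Delta$ on and off the support of $\Theta^*$, so that $a\le\sqrt k\,x$. First-order optimality in the direction of $\Theta^*$ gives
$$\langle S_w-\widetilde\Theta^{-1},\Delta\rangle\le\lambda\big(\|\Theta^*\|_{1,\mathrm{off}}-\|\widetilde\Theta\|_{1,\mathrm{off}}\big)\le\lambda(a-b).$$
Also,
$$\langle\Sigma^*-\widetilde\Theta^{-1},\Delta\rangle=\operatorname{tr}(\Sigma^*\Delta\widetilde\Theta^{-1}\Delta)\ge\frac{x^2}{\kappa\|\widetilde\Theta\|_{\mathrm{op}}}.\tag{6}$$
Combining these with (C-3),
$$\frac{x^2}{\kappa\|\widetilde\Theta\|_{\mathrm{op}}}+\frac\lambda2(a+b)\le\tau x+2\lambda a\le\rho x.$$
If $\mathcal C=\Omega_\kappa$, this gives $x\le\kappa^2\rho$. In general $\|\widetilde\Theta\|_{\mathrm{op}}\le\kappa+x$, so $x\le\kappa\rho(\kappa+x)$, which gives $x\le2\kappa^2\rho$ when $\kappa\rho\le1/2$. In both cases $a+b\le2\rho x/\lambda$. ∎

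The next two lemmas concern only the clean sample. Put
$$Z_i=Y_iY_i^\top-\Sigma^*,\qquad M=\frac1n\sum_iZ_i^{\otimes2},\qquad F^*=F(\Theta^*)=\mathbb EM,$$
$$\omega(\Delta)=\varepsilon L\|\Delta\|_F+\delta\|\Delta\|_1.$$
If $\|\Delta\|_F=1$, then $\langle Z_i,\Delta\rangle$ is a centered quadratic form in standard Gaussians whose matrix has Frobenius norm at most $\kappa$. Hence
$$\mathbb P\big(|\langle Z_i,\Delta\rangle|>x\big)\le2e^{-cx}\qquad(x\ge0).\tag{7}$$

**Lemma 2.** *With probability at least $1-3p^{-9}$, the following holds for all $\Delta\in\mathbb R^{p\times p}$ with $\|\Delta\|_F=1$ and all $v\in[0,1]^n$ with $\sum_i(1-v_i)\le2m$. Writing $f_i=\langle Z_i,\Delta\rangle$ and $V=\langle F^*,\Delta^{\otimes2}\rangle$,*
$$\Big|\frac1n\sum_iv_if_i\Big|\le C\omega(\Delta),\tag{8}$$
$$\frac1n\sum_iv_if_i^2\ge V-CL\,\omega(\Delta).\tag{9}$$
*By homogeneity, (8) then holds for every $\Delta$.*

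*Proof.* We use truncation and contraction, as is done for stability bounds in [18]. Let $\phi$ be 1-Lipschitz with $\phi(0)=0$, let $q=10\log p$, and let $\sigma_i$ be independent random signs. Symmetrization and the contraction principle [19, Lemma 6.3 and Theorem 4.12] each cost a factor 2 in $L^q$. Thus
$$\Big\|\sup_{\|\Delta\|_1\le b}\Big|\frac1n\sum_i\phi(f_i)-\mathbb E\phi(f_1)\Big|\Big\|_{L^q}\le4b\,\Big\|\,\Big\|\frac1n\sum_i\sigma_iZ_i\Big\|_\infty\Big\|_{L^q}.$$
By (7) and Bernstein's inequality, each entry of $\frac1n\sum_i\sigma_iZ_i$ has $L^q$ norm at most $C(\sqrt{q/n}+q/n)\le C\delta$. Taking the maximum over entries costs a factor $p^{2/q}\le2$. By Markov's inequality, the supremum is at most $Cb\delta$ except with probability $e^{-q}=p^{-10}$.

A matrix of unit Frobenius norm has $1\le\|\Delta\|_1\le p$. A union bound over at most $p$ dyadic values of $b$ shows that, except with probability $p^{-9}$,
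$$\Big|\frac1n\sum_i\phi(f_i)-\mathbb E\phi(f_1)\Big|\le C\delta\|\Delta\|_1\qquad\text{whenever }\|\Delta\|_F=1.$$

By (7), we can choose $K=CL$ so that $\mathbb E(|f_1|-K)_+\le\varepsilon$ and $\mathbb E(f_1^2-K^2)_+\le\varepsilon$ for every such $\Delta$. Apply the last display to the three functions $x$, $(|x|-K)_+$ and $\min(x^2,K^2)/(2K)$. The first two give
$$\Big|\frac1n\sum_iv_if_i\Big|\le\Big|\frac1n\sum_if_i\Big|+2\varepsilon K+\frac1n\sum_i(|f_i|-K)_+\le C\omega(\Delta).$$
The third gives
$$\frac1n\sum_iv_if_i^2\ge\frac1n\sum_i\min(f_i^2,K^2)-2\varepsilon K^2\ge V-\varepsilon-CK\delta\|\Delta\|_1-2\varepsilon K^2,$$
which implies (9). ∎

**Lemma 3.** *With probability at least $1-2p^{-6}$,*
$$\|M-F^*\|_\infty\le C\delta,\qquad\|(M-F^*)_{\mathrm d}\|_{\mathrm{op}}\le C(\sqrt p\,\delta+p\delta^2),\qquad\|M-F^*\|_{\mathrm{op}}\le C(p\delta+p^2\delta^2).$$

*Proof.* Let $N_i$ be a fixed entry of $Z_i^{\otimes2}$, the block $(Z_i^{\otimes2})_{\mathrm d}$, or the whole of $Z_i^{\otimes2}$. Its dimension is $d=1$, $p$ or $p^2$, respectively. In each case
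$$\mathbb E\|N_i\|_{\mathrm{op}}^2\le Cd^2,\qquad\|\mathbb EN_i^2\|_{\mathrm{op}}\le Cd.$$
For a single entry this follows from (7). Otherwise $N_i=zz^\top$ for a subvector $z$ of $\operatorname{vec}(Z_i)$. Then (7) gives $\mathbb E\|z\|_2^4\le Cd^2$ and $\mathbb E\langle z,a\rangle^4\le C$ for unit $a$, so $\mathbb E\|z\|_2^2\langle z,a\rangle^2\le Cd$ by Cauchy–Schwarz.

Let $u=\log(np)$. By Gaussian concentration of norms, the event
$$\mathcal E_i=\big\{\|Y_i\|_\infty^2\le Cu,\ \ \|Y_i\|_4^4\le C(p+u^2),\ \ \|Y_i\|_2^2\le C(p+u)\big\}$$
fails with probability at most $(np)^{-12}$. On $\mathcal E_i$ we have $\|N_i\|_{\mathrm{op}}\le C(d+u^2)$. Replacing $N_i$ by $N_i\mathbf 1_{\mathcal E_i}$ changes its mean by at most $Cd(np)^{-6}\le C\delta$ in spectral norm.

The matrix Bernstein inequality [20, Theorem 1.4] applies to i.i.d. symmetric $d\times d$ matrices with norm at most $b$ and second moment of norm at most $\sigma^2$. It shows that their average is within $C(\sigma\sqrt{x/n}+bx/n)$ of its mean, except with probability $2de^{-x}$. For the truncated matrices and $x=13\log p$, the deviation is at most
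$$C\big(\sqrt d\,\delta+d\delta^2+u^2\delta^2\big),$$
except with probability $p^{-10}$. Since $n\ge\log^5p$, we have $u^2\delta\le C$. A union bound over the $p^4+2$ choices of $N_i$ and the $n$ truncation events finishes the proof. ∎

Let $\mathcal E$ be the event on which Lemmas 2 and 3 both hold. It has probability at least $1-p^{-5}$ and does not depend on the adversary.

## B Proof of Theorem 1

We argue deterministically on $\mathcal E$. Fix any $\Theta\in\Omega_\kappa$. Let $(w,\gamma,U)$ solve (2) at $\Theta$, and let $\Theta^+$ solve (3) at $w$. Put
$$x=\|\Theta-\Theta^*\|_F,\qquad E=\Sigma^*-\Theta^{-1},\qquad\xi=\|E\|_F\le\kappa^2x.$$
The matrix $F(\Theta)$ is the sum of the Kronecker square of $\Theta^{-1}$ and a column permutation of that square. Therefore
$$\|F^*\|_{\mathrm{op}}\le2\kappa^2,\qquad\|F(\Theta)-F^*\|_{\mathrm{op}}\le4\kappa\xi.\tag{10}$$
Set $\Gamma=0$ for the first choice of $\eta$, and $\Gamma=p\delta+p^2\delta^2$ for the second.

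**Step 1: the optimal value $\gamma$ is small.** Let $w^\circ$ be the indicator of $h$ indices in $G$, and let $\bar Z=\frac1h\sum_iw_i^\circ Z_i$. By (8), $\langle\bar Z,\Delta\rangle\le C\omega(\Delta)$ for all $\Delta$. The right side is the support function of the Minkowski sum of a Frobenius ball and an $\ell_\infty$ ball. Hence
$$\bar Z=Z'+Z'',\qquad\|Z'\|_F\le C\varepsilon L,\qquad\|Z''\|_\infty\le C\delta.$$
Using $ab^\top+ba^\top\preceq aa^\top+bb^\top$ twice,
$$\frac1h\sum_iw_i^\circ(Z_i+E)^{\otimes2}\preceq\frac nhM+\bar Z^{\otimes2}+2E^{\otimes2}\preceq\frac nhM+2(Z')^{\otimes2}+2(Z'')^{\otimes2}+2E^{\otimes2}.$$
Thus $A(w^\circ,\Theta)\preceq P+Q$, where
$$P=\frac nh(M-F^*)+2(Z'')^{\otimes2},\qquad Q=\frac mhF^*+\big(F^*-F(\Theta)\big)+2(Z')^{\otimes2}+2E^{\otimes2}.$$
By (10) and $\varepsilon L^2\le1$, we have $\|Q\|_{\mathrm{op}}\le C(\varepsilon+\xi+\xi^2)$. By Lemma 3, $\|P_{\mathrm d}\|_{\mathrm{op}}\le C(\sqrt p\,\delta+p\delta^2)$. For the off-diagonal block we choose a slack $U^\circ$ as follows.

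- For the first choice of $\eta$, take $U^\circ=P_{\mathrm o}$. Lemma 3 gives $\|U^\circ\|_\infty\le C\delta$.
- For the second, take $U^\circ=2((Z'')^{\otimes2})_{\mathrm o}$. Then $\|U^\circ\|_\infty\le C\delta^2$, and Lemma 3 gives $\|P_{\mathrm o}-U^\circ\|_{\mathrm{op}}\le C\Gamma$.

Fix $C_1$ large enough that $\|U^\circ\|_\infty\le\eta$ in both cases. Optimality then gives
$$\gamma\le C\big(\Gamma+\sqrt p\,\delta+p\delta^2+\varepsilon+\xi+\xi^2\big).$$
Since $\varepsilon\sqrt p\,\delta\le\varepsilon^2+p\delta^2$, it follows that
$$\varepsilon\gamma\le C\big(\varepsilon\Gamma+p\delta^2+\varepsilon^2+\varepsilon\xi+\varepsilon\xi^2\big).\tag{11}$$

**Step 2: the weights satisfy (C-3).** Let $\Delta$ be symmetric with $\|\Delta\|_F=1$. Suppose first that it is either diagonal or zero on the diagonal. Take $f_i$ and $V$ as in Lemma 2, write $\omega=\omega(\Delta)$, and put
$$s=\langle E,\Delta\rangle,\qquad g_i=\langle X_iX_i^\top-\Theta^{-1},\Delta\rangle,\qquad v_i=w_i\mathbf 1\{i\in G\}.$$
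Then $|s|\le\xi$, $\ g_i=f_i+s$ for $i\in G$, and $\sum_i(1-v_i)\le2m$.

The constraints of (2), together with (10), give
$$\frac1h\sum_iw_ig_i^2\le V+4\kappa\xi+\gamma+\eta\|\Delta\|_{1,\mathrm{off}}^2.$$
By (8) and (9), the clean samples account for nearly all of $V$:
$$\frac1h\sum_{i\in G}w_ig_i^2\ge\frac1n\sum_iv_if_i^2-2\xi\Big|\frac1n\sum_iv_if_i\Big|\ge V-CL\omega-C\omega^2-\xi^2.$$
Subtracting these two displays bounds $\frac1h\sum_{i\in B}w_ig_i^2$. We also have $\frac1h\sum_{i\in B}w_i\le2\varepsilon$ and $\varepsilon L\le\omega$. Cauchy–Schwarz therefore yields
$$\Big(\frac1h\sum_{i\in B}w_ig_i\Big)^2\le2\varepsilon\gamma+2\varepsilon\eta\|\Delta\|_{1,\mathrm{off}}^2+C\big(\varepsilon\xi+\varepsilon\xi^2+\omega^2\big).$$
Insert this bound, (8) and (11) into the identity
$$\langle S_w-\Sigma^*,\Delta\rangle=\frac1h\sum_iv_if_i+\frac1h\sum_{i\in B}w_i(g_i-s).$$
Since $\|\Delta\|_1\le\sqrt p+\|\Delta\|_{1,\mathrm{off}}$, we obtain
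$$|\langle S_w-\Sigma^*,\Delta\rangle|\le\frac\tau2+C\big(\delta+\sqrt{\varepsilon\eta}\big)\|\Delta\|_{1,\mathrm{off}},$$
where
$$\tau=C\big(\varepsilon L+\delta\sqrt p+\sqrt{\varepsilon\Gamma}+\sqrt{\varepsilon\xi}+\sqrt\varepsilon\,\xi\big).$$
A general symmetric $\Delta$ is the sum of its diagonal and off-diagonal parts. Applying the bound to each part, by homogeneity, proves (C-3) with this $\tau$ once $C_2$ is large enough.

**Step 3: contraction.** For either choice of $\eta$, we have $\lambda\sqrt k+\sqrt{\varepsilon\Gamma}\le Cr$. Lemma 1 gives
$$\|\Theta^+-\Theta^*\|_F\le2\kappa^2\rho\le C_4\big(r+\sqrt{\varepsilon x}+\sqrt\varepsilon\,x\big),\tag{12}$$
with $C_4$ depending only on $\kappa$. Choose $c_0\le1/8$ so that $C_4\sqrt{c_0}\le1/4$. Since $C_4\sqrt{\varepsilon x}\le x/4+C_4^2\varepsilon$ and $\varepsilon\le r$,
$$\|\Theta^+-\Theta^*\|_F\le\tfrac12\|\Theta-\Theta^*\|_F+Cr.$$
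Iterating from $\|\Theta^{(0)}-\Theta^*\|_F\le\kappa\sqrt p$ proves (5).

At a fixed point $\Theta^+=\Theta$, so $x\le Cr$. Then (12) gives $\rho\le Cr$, and the $\ell_1$ bound follows from Lemma 1. ∎

## C Proof of Proposition 1

Program (1) is convex in each variable separately. At a local optimum, each variable is therefore optimal given the other. We work on $\mathcal E$.

**(a)** Let $\nu=\|X^B\|_{\mathrm{op}}^2/h$. For any $w\in\mathcal W$, the matrix $\frac1h\sum_{i\in B}w_iX_iX_i^\top$ has spectral norm at most $\nu$, so its entries are at most $\nu$ in absolute value. By (8) and $\|\Sigma^*\|_F\le\kappa\sqrt p$,
$$|\langle S_w-\Sigma^*,\Delta\rangle|\le C\omega(\Delta)+\nu\|\Delta\|_1+2\varepsilon\kappa\sqrt p\,\|\Delta\|_F.$$
Hence (C-3) holds for all $w\in\mathcal W$, with $\tau=C(\varepsilon L+\varepsilon\sqrt p+\lambda\sqrt p)$. Then $\rho\le Cr_0\le1/(2\kappa)$ for $c$ small enough, and Lemma 1 applies.

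**(b)** Each clean sample has $\|Y_i\|_2^2\ge p/2$ with probability at least $1/2$. By Hoeffding's inequality and $\varepsilon\le1/8$, at least $m$ of the last $n-m$ samples have this property, except with probability $e^{-n/6}$.

Suppose that $\|\widetilde\Theta-I\|_F\le1/4$. Those $m$ clean samples have $X_i^\top\widetilde\Theta X_i\ge3p/8$, whereas each outlier has $X_i^\top\widetilde\Theta X_i\le5p/16$. If some outlier had weight below one, optimality of $\widetilde w$ would give all $m$ of those clean samples weight zero. Then $\sum_i(1-\widetilde w_i)>m$, which is impossible. So every outlier has weight one, and (8) gives
$$(S_{\widetilde w})_{11}-1\ge\varepsilon p/4-C(\varepsilon L+\delta).$$
Slightly decreasing $\widetilde\Theta_{11}$ preserves feasibility and leaves the penalty unchanged. Optimality thus forces $(\widetilde\Theta^{-1})_{11}\ge(S_{\widetilde w})_{11}$. The claim follows from $\|\widetilde\Theta-I\|_F\ge\frac34\|\widetilde\Theta^{-1}-I\|_F$. ∎

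## D Proof of Proposition 2

Call $\Theta$ *plausible* if it satisfies (C-1) and, after changing at most $m$ observations, (8) holds for all $\Delta$ and all admissible $v$ with $\Theta^{-1}$ in place of $\Sigma^*$. Output any plausible $\Theta$, or $I$ if there is none. On $\mathcal E$, the matrix $\Theta^*$ is plausible.

The altered samples that witness the plausibility of $\Theta$ and of $\Theta^*$ agree outside at most $2m$ indices. Let $v$ be the indicator of the indices where they agree. Subtracting the two instances of (8) gives
$$(1-2\varepsilon)\,|\langle\Sigma^*-\Theta^{-1},\Delta\rangle|\le C\omega(\Delta).$$
Take $\Delta=\Theta-\Theta^*$, for which $\|\Delta\|_1\le\sqrt{2k+p}\,\|\Delta\|_F$, and apply (6). ∎

## E Proof of Theorem 2

All constants in this section are universal.

**The prior.** Let $q=\lfloor p/2\rfloor$ and $s=\lfloor\min\{k,p\}/2\rfloor$. Let $J$ be the $q\times q$ projection onto the first $s$ coordinates, and let $\Pi$ be a uniformly random $q\times q$ permutation matrix. Define
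$$\Lambda=\begin{pmatrix}0&J\Pi\\ \Pi^\top J&0\end{pmatrix},$$
with a zero row and column added if $p$ is odd. This is the adjacency matrix of a matching with $s$ edges.

For a small constant $c_1\le1/16$, put
$$\pi=\frac\varepsilon2,\qquad\theta=\Big(\frac{c_1\alpha\varepsilon}{D\sqrt n}\Big)^{1/2},\qquad\theta_B=-\frac{(1-\pi)\theta}{\pi}.$$
Set $\Theta=(I+\theta\Lambda)^{-1}$ and $\Theta_B=(I+\theta_B\Lambda)^{-1}$. Since $\varepsilon\sqrt n\ge1$, both $|\theta|$ and $|\theta_B|$ are at most $\theta/\pi\le1/2$. So both matrices lie in $\Omega_2$, and their graph is the matching. The matrix $\Theta-I$ has $2s$ eigenvalues of magnitude at least $\theta/2$, which proves (i).

Given $\Lambda$, one sample has law $N(0,I+a\Lambda)$, where $a=\theta$ with probability $1-\pi$ and $a=\theta_B$ otherwise. Let $\mu_j=\mathbb Ea^j$. Then $\mu_1=0$ and $\mu_2\le\theta^2/\pi$, so $|\mu_j|\le\pi(\theta/\pi)^j$ for $j\ge2$. Using $\varepsilon\sqrt n\ge1$ again,
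$$n\mu_j^2\le n\varepsilon^2\Big(\frac{4\theta^2}{\varepsilon^2}\Big)^j\le\zeta^j\quad(j\ge2),\qquad\zeta:=\frac{4\sqrt n\,\theta^2}\varepsilon=\frac{4c_1\alpha}D.\tag{13}$$

**One sample.** For symmetric $H$ with $\|H\|_{\mathrm{op}}<1$, let $\ell_H$ be the density of $N(0,I+H)$ with respect to $N(0,I)$. A Gaussian integral gives
$$\langle\ell_H,\ell_{H'}\rangle_{L^2(N(0,I))}=\det(I-HH')^{-1/2}.$$
The Hermite generating function $\exp(\langle u,x\rangle-\|u\|_2^2/2)$ has mean $\exp(u^\top Hu/2)$ under $N(0,I+H)$. Hence $\ell_H$ has Hermite components of even degree only, and its component of degree $2j$ is homogeneous of degree $j$ in $H$.

Let $\Lambda'$ be an independent copy of $\Lambda$, built from $\Pi'$. By the two preceding facts, the degree-$2j$ components of the mixture densities $\mathbb E_a\ell_{a\Lambda}$ and $\mathbb E_a\ell_{a\Lambda'}$ have inner product $\mu_j^2b_j$, where
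$$\sum_{j\ge0}b_jt^j=\det(I-t\Lambda\Lambda')^{-1/2}=\det\big(I-tJ\Pi\Pi'^\top J\big)^{-1}=\prod_{\mathfrak c}\frac1{1-t^{|\mathfrak c|}}.$$
The product runs over the cycles $\mathfrak c$ of the uniform permutation $\Pi\Pi'^\top$ that lie inside $\{1,\dots,s\}$. Let $N$ be the total number of cycles of that permutation. Comparing coefficients with $(1-t)^{-N}$ gives
$$0\le b_j\le\binom{N+j-1}{j}\le N^j.$$
The identity $\mathbb E2^N=q+1\le p$ gives $\mathbb P(N\ge\log_2p+x)\le2^{-x}$. Since $D\ge\log p$, it follows that
$$\mathbb EN^d\le(CD)^d\qquad\text{for }d\le D.\tag{14}$$

**All $n$ samples.** Let $\ell=d\mathbb P_1/d\mathbb P_0$, and let $\ell^{(2d)}$ be its Hermite component of total degree $2d$. The odd components vanish. The samples are independent given $\Lambda$, so
$$\|\ell^{(2d)}\|_{L^2(\mathbb P_0)}^2=\mathbb E_{\Pi,\Pi'}\sum_{j_1+\dots+j_n=d}\ \prod_{i=1}^n\mu_{j_i}^2b_{j_i}.$$
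Every term with some $j_i=1$ vanishes. In particular, $\ell^{(2)}=0$.

In each remaining term, the nonzero $j_i$ form a composition of $d$ into parts of size at least two. There are at most $2^d$ compositions, and one with $l$ parts can be placed among the samples in at most $n^l$ ways. By (13), each composition contributes at most $(\zeta N)^d$. For $2\le d\le D$, (14) then gives
$$\|\ell^{(2d)}\|_{L^2(\mathbb P_0)}^2\le\mathbb E(2\zeta N)^d\le(8Cc_1\alpha)^d\le(\alpha/2)^d,$$
once $c_1$ is small enough.

Let $\ell^{\le D}$ be the projection of $\ell$ onto polynomials of degree at most $D$. Summing over $d\ge2$ gives $\|\ell^{\le D}-1\|_{L^2(\mathbb P_0)}\le\alpha$. For any $f$ of degree at most $D$, Cauchy–Schwarz now yields
$$|\mathbb E_1f-\mathbb E_0f|=\big|\mathbb E_0\big[(\ell^{\le D}-1)(f-\mathbb E_0f)\big]\big|\le\alpha\sqrt{\operatorname{Var}_0f},$$
which proves (ii). ∎
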